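# Increasing the Batch Size in Sharpness-Aware Minimization Acts Like Increasing the Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasing the batch size is a standard substitute for decaying the learning rate, and convergence guarantees for sharpness-aware minimization (SAM) and gap guided SAM (GSAM) treat the two alike. We prove that they act in opposite ways on the choice of minimizer. Consider a manifold of minimizers on which the gradient noise does not vanish. For a small learning rate $\eta$ and a large batch size $b$, the iterates follow a deterministic flow along the manifold. This flow depends on $\eta$ and $b$ only through $\kappa=\eta\rho\sqrt b$, where the perturbation radius $\rho$ may stay fixed. Quadrupling the batch size therefore has the same effect as *doubling* the learning rate. For a vanishing radius, and batch sizes between $\rho^{-2}$ and the square of the number of steps, the iterates follow the subgradient flow of the largest Hessian eigenvalue on every problem if and only if $\kappa\to\infty$. No eigengap is needed. Finally, we give least-squares problems on which an increasing batch size leads to the flattest global minimizer, while a decaying learning rate with the same ratio $\eta/b$ leads to the sharpest.

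## 1. Introduction

The empirical loss $f=\frac1n\sum_{i\in[n]}f_i$ of an overparameterized model typically has a continuum of minimizers, and the training algorithm decides which one is returned. SAM (Foret et al., 2021) and GSAM (Zhuang et al., 2022) aim at a minimizer whose worst-case loss over a ball of radius $\rho$ is small. For small $\rho$, this means that the largest Hessian eigenvalue $\lambda_1$ is small. Wen et al. (2023) proved that full-batch SAM descends $\lambda_1$ because its perturbation aligns with the top eigenvector. They also pointed out that the alignment need not hold for mini-batches.

Meanwhile, training usually follows a schedule. For stochastic gradient descent (SGD), the linear scaling rule says that the ratio $\eta/b$ is what matters, so one may increase the batch size instead of decaying the learning rate (Goyal et al., 2017; Smith et al., 2018). Harada and Iiduka (2024) studied both schedules for GSAM and proved the same $\epsilon$-stationarity guarantee for each, with $\rho=O(\epsilon^4)$. Their experiments, however, found very different sharpness under the two schedules. A stationarity bound cannot distinguish one minimizer from another. Hence, we ask how the batch size and the learning rate determine the minimizer that GSAM selects.

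**Contribution:** We answer this question in the limit of small learning rates and large batches.

- **Scaling rule (Theorems 1 and 2).** At a fixed radius, GSAM converges to a flow on the manifold of minimizers that depends on $(\eta,b)$ only through $\kappa=\eta\rho\sqrt b$. The rule that preserves this flow is $\eta\propto b^{-1/2}$.
- **Threshold (Theorem 3 and Corollary 5).** For a vanishing radius, the batch size needed to descend $\lambda_1$ on every problem is $b\gg(\eta\rho)^{-2}$.
- **Separation of the schedules (Theorem 4).** With the same initial point, the same ratio $\eta/b$, and the same number of sample gradients, the two schedules can end at minimizers whose sharpness differs by any prescribed factor.

The main new tool is a potential that grows geometrically until the perturbation is aligned with the top eigenspace (Proposition A.1). It needs no eigengap and is regular enough to withstand mini-batch noise.

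**Table 1.** Analyses of SAM and GSAM. In (5) and (6), the number of steps is $T=\Theta(1/(\eta\rho^2))$.

| Analysis | Gradient | Radius | Conclusion |
|---|---|---|---|
| (1) Harada and Iiduka (2024) | Mini-batch, either schedule | $O(\epsilon^4)$ | $\epsilon$-stationarity |
| (2) Wen et al. (2023) | Full batch | $\rho\ll\eta$ | Flow of $\lambda_1$, given an eigengap |
| (3) Wen et al. (2023) | $b=1$, interpolation | $\to0$ | Flow of the Hessian trace |
| (4) Compagnoni et al. (2023); Luo et al. (2025) | Mini-batch | $\to0$ | Diffusion model for $O(1/\eta)$ steps |
| (5) **Theorem 2** | $b=\Theta((\eta\rho)^{-2})$ | Fixed or $\to0$ | Flow determined by $\kappa$ |
| (6) **Theorem 3(ii)** | $(\eta\rho)^{-2}\ll b\ll T^2$ | $\to0$ | Flow of $\lambda_1$, no eigengap |

**Related work:** Slow motion along a manifold of minimizers was analyzed for SGD by Li et al. (2022) and for normalized gradient descent by Arora et al. (2022). We use the same geometric setting. Bartlett et al. (2023) proved alignment for deterministic SAM on quadratics, and their energy is one factor of our potential. Long and Bartlett (2024) derived the stability boundary $\eta\rho\lambda_1^2+\eta\lambda_1\|g\|=2\|g\|$ for a gradient $g$. Substituting $\|g\|\approx b^{-1/2}$ suggests the combination $\kappa$, but does not identify a flow. Luo et al. (2024) obtained a top-eigenvalue term in a diffusion model by assuming alignment. Deng and Pang (2026) bounded $\lambda_1$ at linearly stable interpolating minima, and Si and Yun (2023) showed that SAM with a constant radius need not converge to optima. Our averaging argument adapts the classical treatment of stochastic approximation with Markov noise (Benveniste et al., 1990).

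## 2. GSAM near a manifold of minimizers

### 2.1 Minimizers and their sharpness

Norms are Euclidean. Put $H(x)=\nabla^2f(x)$ and $\Sigma(x)=\frac1n\sum_{i\in[n]}\nabla f_i(x)\nabla f_i(x)^\top$. The *sharpness* $\lambda_1(x)$ is the largest eigenvalue of $H(x)$.

**Assumption 2.1.**

- (A1) Each $f_i\colon\mathbb R^d\to\mathbb R$ is $C^\infty$.
- (A2) $\Gamma$ is a smooth embedded submanifold of codimension $m\ge2$. For $x\in\Gamma$, we have $\nabla f(x)=0$, $H(x)\succeq0$, and $\operatorname{rank}H(x)=m$.
- (A3) For $x\in\Gamma$, the range of $\Sigma(x)$ is the normal space $\mathcal N_x$ of $\Gamma$.

Write $P_x$ for the orthogonal projector onto the tangent space. By (A2), $H(x)$ also has range $\mathcal N_x$.

For example, let $f_i=\mathcal L_i\circ F$, where the prediction map $F\colon\mathbb R^d\to\mathbb R^m$ is a submersion along $\Gamma=F^{-1}(y^\star)$. Then (A2) and (A3) hold if $y^\star$ is a nondegenerate minimizer of $\sum_i\mathcal L_i$ and the vectors $\nabla\mathcal L_i(y^\star)$ span $\mathbb R^m$. Overparameterized regression with label noise has this form.

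The goal of SAM is to minimize $\lambda_1$ over $\Gamma$. The corresponding *sharpness flow* is

$$
\dot X\in-\tfrac12\partial\lambda_1(X),\qquad
\partial\lambda_1(x):=\operatorname{conv}\{P_x\nabla^3f(x)[v,v]:\ \|v\|=1,\ H(x)v=\lambda_1(x)v\}. \tag{1}
$$

Where $\lambda_1$ is simple, this is a Riemannian gradient flow. The right-hand side is upper semicontinuous with nonempty compact convex values, so absolutely continuous solutions exist locally (Aubin and Cellina, 1984, Chapter 2). Appendix B.3 shows that they are unique.

### 2.2 Mini-batch GSAM algorithm

At each step, draw a batch $S_t$ of $b$ indices independently and uniformly with replacement, and let $f_{S_t}$ be the average of their losses. Fix $\alpha\in[0,1]$. GSAM is the iteration

$$
g_t=\nabla f_{S_t}(x_t),\quad u_t=\frac{g_t}{\|g_t\|},\quad g_t^+=\nabla f_{S_t}(x_t+\rho u_t),\quad
x_{t+1}=x_t-\eta\,(g_t^+-\alpha g_t^\perp), \tag{2}
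$$

where $g_t^\perp$ is the component of $g_t$ orthogonal to $g_t^+$. If $g_t=0$, then $u_t$ is a fixed unit vector. SAM is the case $\alpha=0$.

We consider sequences of runs on a fixed problem such that

$$
\eta\to0,\qquad b\rho^2\to\infty,\qquad \rho\to\rho_*,\qquad \kappa:=\eta\rho\sqrt b\to\kappa_*\in[0,\infty]. \tag{3}
$$

For a fixed radius, the second condition is simply $b\to\infty$. We say that GSAM *tracks* a curve $X\colon[0,\tau_*]\to\Gamma$ if, whenever $x_0\to X(0)$,

$$
\max_{0\le t\le T}\|x_t-X(\eta\rho^2t)\|\to0\ \text{ in probability},\qquad T:=\lfloor\tau_*/(\eta\rho^2)\rfloor .
$$

### 2.3 Perturbation direction under mini-batch noise

For $x\in\Gamma$, a unit vector $u$, and $\rho>0$, define

$$
G_\rho(x,u)=\frac{\nabla f(x+\rho u)}{\rho},\qquad \Lambda_\rho(x,u)=\frac{P_x\nabla f(x+\rho u)}{\rho^2}.
$$

Both extend smoothly to $\rho=0$, with $G_0(x,u)=H(x)u$ and $\Lambda_0(x,u)=\frac12P_x\nabla^3f(x)[u,u]$.

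One step moves the iterate along $\Gamma$ by about $-\eta\rho^2\Lambda_\rho(x,u_t)$. Thus GSAM lowers the curvature in the direction $u_t$, and we need the distribution of $u_t$. Two effects compete for this direction. The iterate oscillates across $\Gamma$, which creates a full gradient of order $\eta\rho$, while the sampling noise has order $b^{-1/2}$. Their ratio is $\kappa$.

Measuring the full gradient in units of $b^{-1/2}$ leads to the following Markov chain on $\mathcal N_x$:

$$
u_k=\frac{z_k+\xi_k}{\|z_k+\xi_k\|},\qquad z_{k+1}=z_k-\kappa H(x)G_\rho(x,u_k),\qquad \xi_k\overset{\text{iid}}{\sim}N(0,\Sigma(x)). \tag{4}
$$

**Theorem 1 (Stationary perturbation direction).** *Suppose that Assumption 2.1 holds, and let $K\subset\Gamma$ be compact. There is $\rho_0>0$ such that, for $x\in K$, $\rho\in[0,\rho_0]$, and $\kappa\in(0,\infty)$, the chain (4) has a unique invariant law. Let $u$ be the direction in stationarity. Then*

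$$
V_{\rho,\kappa}(x):=\mathbb E[\Lambda_\rho(x,u)]
$$

*is Lipschitz in $x\in K$. For $\rho=0$, uniformly on $K$,*

$$
\lim_{\kappa\to0}\mathbb E[uu^\top]=\mathbb E\frac{\xi_0\xi_0^\top}{\|\xi_0\|^2},\qquad
\lim_{\kappa\to\infty}\mathbb E\langle u,H(x)u\rangle=\lambda_1(x). \tag{5}
$$

The proof is in Appendix A. By (5), the perturbation follows the noise when $\kappa$ is small and the top eigenspace when $\kappa$ is large.

### 2.4 Convergence analysis of GSAM

The next two theorems are proved in Appendix B.

#### 2.4.1 Scaling rule at a fixed radius

**Theorem 2 (Limiting flow of GSAM).** *Suppose that Assumption 2.1 holds, and let $K\subset\Gamma$ be compact. There is $\rho_0>0$ with the following property. If (3) holds with $\rho_*\in[0,\rho_0]$ and $\kappa_*\in(0,\infty)$, then GSAM tracks every solution of*

$$
\dot X=-V_{\rho_*,\kappa_*}(X) \tag{6}
$$

*that stays in the relative interior of $K$.*

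Theorem 2 shows that $(\eta,4b)$ and $(2\eta,b)$ have the same limiting path. Decaying the learning rate shrinks the oscillation, so the noise gains control of the perturbation. Increasing the batch size shrinks the noise, so the oscillation gains control. The limit does not depend on $\alpha$. Moreover, $\max_{t\le T}\|\nabla f(x_t)\|\to0$ in probability, even when the radius is fixed.

#### 2.4.2 Threshold for minimizing the sharpness

**Theorem 3 (The two extreme regimes).** *Suppose that Assumption 2.1 and (3) hold with $\rho_*=0$.*

*(i) If $\kappa_*=0$, then GSAM tracks every solution of $\dot X=-V_{0,0}(X)$, where $V_{0,0}(x):=\mathbb E[\Lambda_0(x,\xi/\|\xi\|)]$ and $\xi\sim N(0,\Sigma(x))$.*

*(ii) If $\kappa_*=\infty$ and $\kappa\rho\to0$, then GSAM tracks every solution of the sharpness flow (1).*

The condition $\kappa\rho\to0$ says that $b=o(T^2)$. Part (ii) imposes no relation between $\eta$ and $\rho$ and no nondegeneracy condition on the iterates. It remains valid when the top eigenvalues collide, which can happen as the flow lowers the largest one.

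## 3. Increasing batch size versus decaying learning rate

Consider a schedule with stages $j=1,\dots,M$. Stage $j$ uses the learning rate $\gamma_j\eta$ and the batch size $\lceil\beta_jb\rceil$ for $\lfloor\tau/(\gamma_j\eta\rho^2)\rfloor$ steps, where $\gamma_j,\beta_j,\tau>0$ are fixed. Theorem 2 holds for every convergent sequence of initial points, so the Markov property lets us apply it stage by stage. In stage $j$, GSAM follows (6) for time $\tau$ with the parameter

$$
\kappa_j=\kappa_*\gamma_j\sqrt{\beta_j}. \tag{7}
$$

The two schedules move this parameter in opposite directions.

**Theorem 4 (The two schedules select opposite minimizers).** *For every $L\ge1$, there are a least-squares problem satisfying Assumption 2.1 and a number $\rho_0>0$ with the following properties. The manifold $\Gamma$ is the set of global minimizers, and $\lambda_1(\Gamma)=[3,L+3]$.*

*Fix $\rho\in(0,\rho_0]$, $\kappa_*\in(0,\infty)$, $\tau>0$, and $x_0\in\Gamma$ with $3<\lambda_1(x_0)<L+3$. Under (3), the iterate after $M$ stages converges in probability to a point $X^{(M)}\in\Gamma$.*

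*(i) Increasing batch size and constant learning rate: if $\gamma_j=1$ and $\beta_j\to\infty$, then $\lambda_1(X^{(M)})\to3$ as $M\to\infty$.*

*(ii) Constant batch size and decaying learning rate: if $\beta_j=1$ and $\gamma_j\to0$, then $\lambda_1(X^{(M)})\to L+3$ as $M\to\infty$.*

In particular, take $\beta_j=2^j$ in (i) and $\gamma_j=2^{-j}$ in (ii). In every stage, these schedules have the same ratio of learning rate to batch size and, up to rounding, use the same number of sample gradients. The same problems show that neither the scaling rule nor the threshold can be changed.

**Corollary 5 (Exactness of the rule and the threshold).**

*(i) For any distinct $\kappa,\kappa'\in(0,\infty)$, there is a problem on which $V_{\rho,\kappa}\ne V_{\rho,\kappa'}$ for all small $\rho$.*

*(ii) Suppose that (3) holds with $\rho_*=0$ and $\kappa\rho\to0$. Then GSAM tracks the solutions of (1) on every problem satisfying Assumption 2.1 if and only if $\kappa_*=\infty$. If $\kappa_*<\infty$, there is a problem on which it tracks a curve of strictly increasing sharpness.*

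Both statements are proved in Appendix C.

## 4. Conclusion

We identified the limiting motion of large-batch SAM and GSAM along a manifold of minimizers with nonvanishing gradient noise. The motion is governed by $\eta\rho\sqrt b$, the ratio of the algorithm's own oscillation to the sampling noise. For a small radius, a large ratio makes the algorithm descend the worst-case sharpness. Increasing the batch size raises this ratio, and decaying the learning rate lowers it. The two schedules can therefore end at opposite extremes of the set of minimizers.

## Appendix A. Alignment and the proof of Theorem 1

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the problem, on $K$, and on quantities declared fixed. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the past before the noise of step $k$ is drawn.

### A.1 Propositions

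Let $H\succeq0$ be a $d\times d$ matrix with range $\mathcal N$, and let $P$ project onto its kernel. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $v_i$. We assume that the nonzero ones, $\lambda_1,\dots,\lambda_m$, lie in a fixed compact subset of $(0,\infty)$. Inverses are taken on $\mathcal N$.

For a unit vector $u$, put

$$
\Delta(u)=\lambda_1-\langle u,Hu\rangle,\qquad s(u)=\|(I-uu^\top)Hu\|.
$$

For every function $\psi$, the variance identity gives

$$
\|(I-uu^\top)\psi(H)u\|^2=\sum_{i<j}\langle v_i,u\rangle^2\langle v_j,u\rangle^2(\psi(\lambda_i)-\psi(\lambda_j))^2. \tag{8}
$$

For $g\neq0$ and $u=g/\|g\|$, let $g^\circ$ be the component of $g$ orthogonal to $Hu+\eta g$, and set

$$
\mathcal F(g)=\eta Hg+H^2u-\alpha\eta Hg^\circ .
$$

On a quadratic loss, noiseless GSAM maps $w=\nabla f/(\eta\rho)$ to $w-\mathcal F(w)$. For $w\in\mathcal N$, define

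$$
\mathcal E(w)=\|w\|-\langle w,Jw\rangle,\qquad e(w)=\frac{\mathcal E(w)}{\|w\|},\qquad \Pi(w)=|\langle v_1,w\rangle|\,e(w)_+ ,
$$

where $J=H^{-2}-\frac\eta2H^{-1}$ and $e(0)=1$. Up to sign and scale, $\mathcal E$ is the energy of Bartlett et al. (2023).

Suppose that $w,y\in\mathcal N$, $\|u\|=1$, and $w'=w-\eta Hw-H^2u+\eta Hy$. Then

$$
J(w'-w)=-(I-P)u-\tfrac\eta2H^{-1}(w+w')+\eta H^{-1}y .
$$

Taking the inner product with $w+w'$ and completing the square yields

$$
\mathcal E(w')-\mathcal E(w)\ge D-(\|w\|-\langle w,u\rangle)-C\eta\|y\|^2,\qquad D:=\|w'\|+\langle w',u\rangle\ge0. \tag{9}
$$

The definition of $D$ also gives

$$
\|(I-uu^\top)w'\|^2\le2\|w'\|D. \tag{10}
$$

**Proposition A.1 (Alignment potential).** *For all sufficiently small $\eta\ge0$ and all $w\in\mathcal N\setminus\{0\}$,*

$$
\Pi(w-\mathcal F(w))\ge\bigl(1+c\,\Delta(w/\|w\|)\bigr)\Pi(w). \tag{11}
$$

*Moreover, for $y\in\mathcal N$ and a random vector $\zeta\in\mathcal N$,*

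$$
\mathbb E\,\Pi(y+\zeta)\ge\Pi(y)-C(\|\mathbb E\zeta\|+\mathbb E\|\zeta\|^2). \tag{12}
$$

*Proof.* For (11), we may assume that $\mathcal E(w)>0$, which implies $r:=\|w\|\le C$. Put $u=w/r$, $w'=w-\mathcal F(w)$, and $r'=\|w'\|\le C$. Then $w'=-\psi(H)u$, where

$$
\psi(\lambda)=\lambda^2-r+\eta r\lambda-\alpha\eta r\lambda\bigl(1-\chi(\lambda+\eta r)\bigr),\qquad
\chi=\frac{\langle u,(H+\eta rI)u\rangle}{\|(H+\eta rI)u\|^2}.
$$

Since $\chi$ is bounded, $\psi'(\lambda)=2\lambda+O(\eta)\ge c$ on $[\lambda_m,\lambda_1]$. By (8) and (10), $s(u)^2\le Cr'D$. Also, $\|w^\circ\|=r\,s(u)/\|(H+\eta rI)u\|\le Cs(u)$. Thus (9), with $y=\alpha w^\circ$, gives

$$
\mathcal E(w')\ge\mathcal E(w)+(1-C\eta r')D .
$$

In particular, $r'>0$ and $e(w')\ge c\,\mathcal E(w)$. For small $\eta$, we have $e(w')\le1-cr'\le1-C\eta r'$. Hence

$$
\mathcal E(w')-De(w')\ge\mathcal E(w).
$$

The lower bound on $\psi'$ also gives $\psi(\lambda_1)\ge\langle u,\psi(H)u\rangle+c\Delta(u)=r'-D+c\Delta(u)$. Therefore,

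$$
\begin{aligned}
\Pi(w')&=|\langle v_1,u\rangle|\,|\psi(\lambda_1)|\,e(w')\\
&\ge|\langle v_1,u\rangle|\bigl(\mathcal E(w')-De(w')+c\Delta(u)e(w')\bigr)\\
&\ge|\langle v_1,u\rangle|\,\mathcal E(w)\,(1+c\Delta(u)),
\end{aligned}
$$

which is (11).

For (12), note that $\Pi$ is Lipschitz and has compact support. Near zero, it is the absolute value of $\langle v_1,w\rangle e(w)$. This function is $C^{1,1}$, being a linear function plus a smooth homogeneous function of degree two.

Away from zero, $\Pi$ is the composition of a smooth map with $(a_1,a_2)\mapsto|a_1|(a_2)_+$. The latter is locally Lipschitz, and adding $(a_1^2+a_2^2)/2$ turns it into the convex function $\frac12(|a_1|+(a_2)_+)^2+\frac12(a_2)_-^2$. Consequently, $\Pi+C\|\cdot\|^2$ is convex on $\mathcal N$. Jensen's inequality and the Lipschitz bound give (12). ∎

The next proposition adds noise of size $\epsilon$ and arbitrary errors of size $\rho$.

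**Proposition A.2 (Alignment under noise).** *Let $\epsilon\to0$, $\eta\to0$, and $\rho=o(\epsilon)$, where $\eta,\rho\ge0$ and $H$ may vary. Put $N=\lceil(\rho+\epsilon^2)^{-1}\rceil$. Suppose that an adapted process $w_k\in\mathcal N$ satisfies, for $k<N$,*

$$
w_{k+1}=w_k-\eta Hg_k-H^2u_k+\alpha\eta Hg_k^\perp+O(\rho),\qquad g_k=w_k+\epsilon\xi_k=\|g_k\|u_k. \tag{13}
$$

*Here $\|u_k\|=1$, all $w_k$ and $g_k$ are bounded by a fixed constant, and $g_k^\perp$ is the component of $g_k$ orthogonal to a vector $Hu_k+\eta g_k+O(\rho)$. Suppose also that, uniformly,*

- *(N1) $\mathbb E_k\|\xi_k\|^2\le C$ and $\mathbb E_k\|P\xi_k\|=o(1)$;*
- *(N2) $\epsilon\|\mathbb E_k\xi_k\|\le C(\rho\|w_k\|+\epsilon^2)$;*
- *(N3) $\mathbb P_k(|\langle v,\xi_k\rangle-y|\le\gamma)\le C\gamma+o(1)$ for unit $v\in\mathcal N$, $y\in\mathbb R$, and $\gamma>0$.*

*Then $N^{-1}\sum_{k<N}\mathbb E\,\Delta(u_k)\to0$.*

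*Proof.* By (N1) and (N3), $Pu_k\to0$ in probability, uniformly in $k$. This settles the case $\lambda_1-\lambda_m\to0$. Passing to subsequences, we may assume that $\lambda_1-\lambda_m\ge c$.

Put $\hat u_k=w_k/\|w_k\|$ and $a_k=\min\{1,\epsilon/\|w_k\|\}$. If $w_k=0$, take $a_k=1$ and any unit $\hat u_k\in\mathcal N$. We drop $k$ when considering one step, and a bar denotes $N^{-1}\sum_{k<N}\mathbb E$. Note that $\epsilon\le Ca$. Since $\|u-\hat u\|\le2\epsilon\|\xi\|/\|w\|$,

$$
\mathbb E_k\|u-\hat u\|^2\le Ca^2,\qquad
\mathbb E_k[\|w\|-\langle w,u\rangle]=\tfrac12\|w\|\,\mathbb E_k\|u-\hat u\|^2\le C\epsilon a. \tag{14}
$$

*Step 1: the noise rarely dominates.* If $\epsilon\|\xi\|\le\|w\|/2$, then $\langle u,Hu\rangle\ge c$. In this case, $g^\perp=g^\circ+O(\rho)$ and $\|g^\circ\|\le Cs(u)$. Otherwise, $\|g^\perp\|\le\|g\|\le3\epsilon\|\xi\|$. In both cases,

$$
\|g^\perp\|\le C(s(u)+\epsilon\|\xi\|+\rho).
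$$

Apply $I-uu^\top$ to (13), and use (10) and (8) with $\psi(\lambda)=\lambda^2+\eta\|g\|\lambda$. After absorbing the term $C\eta s(u)$, we obtain

$$
s(u)^2\le C(D+\epsilon^2\|\xi\|^2+\rho^2),\qquad D=D_k:=\|w_{k+1}\|+\langle w_{k+1},u_k\rangle. \tag{15}
$$

Now use (9) with $y=(I-P)(\alpha g^\perp-\epsilon\xi)$. The error in (13) changes $\mathcal E$ and $D$ by $O(\rho)$. Hence, (14) and (15) give

$$
\mathbb E_k[\mathcal E(w_{k+1})-\mathcal E(w_k)]\ge\tfrac12\mathbb E_kD-C(\epsilon a+\rho).
$$

Summing over $k$ yields $\overline D\le C(\epsilon\,\overline a+\epsilon^2+\rho)$.

Next, choose $i\le m$ with $|\langle v_i,w\rangle|\ge\|w\|/\sqrt m$, and $j\in\{1,m\}$ with $|\lambda_i-\lambda_j|\ge c$. By (N1) and (N3), with conditional probability at least $1/2$ we have $\|\xi\|\le C$ and $|\langle v_i,g\rangle|,|\langle v_j,g\rangle|\ge c\epsilon$. On this event, both $|\langle v_i,g\rangle|$ and $\|g\|$ have order $\|w\|+\epsilon$. Thus (8) gives $\mathbb E_ks(u)^2\ge ca^2$.

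Combining this with (15) gives $\overline{a^2}\le C(\epsilon\,\overline a+\epsilon^2+\rho)$. By Young's inequality,

$$
\overline{a^2}+\overline D+\overline{s(u)^2}\le C(\epsilon^2+\rho)=o(\epsilon). \tag{16}
$$

*Step 2: growth of the potential.* Suppose that $\|w\|\ge\epsilon$. On the ball of radius $\|w\|/2$ about $w$, the first two derivatives of $\mathcal F$ are $O(\|w\|^{-1})$ and $O(\|w\|^{-2})$. Taylor's theorem shows that $\zeta:=w_{k+1}-(w-\mathcal F(w))$ satisfies $\|\zeta\|\le C(a\|\xi\|+\rho)$ and

$$
\zeta=-a\bigl(H^2(I-\hat u\hat u^\top)+B_w\bigr)\xi+O(a^2\|\xi\|^2+\rho). \tag{17}
$$

Here the matrix $B_w=O(\eta)$ depends only on $w$. Both estimates also hold when $a\|\xi\|>1/2$, because $\zeta$ is bounded.

By (N1) and (N2), $\|\mathbb E_k\zeta\|+\mathbb E_k\|\zeta\|^2\le C(a^2+\rho)$. Proposition A.1 now gives

$$
\mathbb E_k\Pi(w_{k+1})\ge(1+c\Delta(\hat u))\Pi(w)-C(a^2+\rho).
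$$

This inequality is trivial when $\|w\|<\epsilon$, since then $a=1$. Summing it and using (16), we get

$$
\overline{\Delta(\hat u)\Pi(w)}=o(\epsilon). \tag{18}
$$

*Step 3: misalignment keeps the potential above order $\epsilon$.* Let $k$ be uniform on $\{0,\dots,N-3\}$ and independent of the process. By (14), (16), and (18), for $j\in\{k,k+1,k+2\}$ the quantities

$$
a_j,\quad s(u_j),\quad\|u_j-\hat u_j\|,\quad D_j/\epsilon,\quad\Delta(\hat u_j)\Pi(w_j)/\epsilon
$$

tend to zero in probability. We have $\|\hat u_{j+1}+u_j\|^2=2D_j/\|w_{j+1}\|$, which is at most $2D_j/\epsilon$ when $a_{j+1}<1$. With $\mu=\langle\hat u_k,H\hat u_k\rangle$, it follows that

$$
\hat u_{k+1}=-\hat u_k+o_P(1),\qquad \hat u_{k+2}=\hat u_k+o_P(1),\qquad H\hat u_k=\mu\hat u_k+o_P(1).
$$

Equation (13) at step $k+1$ then gives $\|w_{k+1}\|+\|w_{k+2}\|=\mu^2+o_P(1)$. Since $e(w_j)=1-\|w_j\|/\mu^2+o_P(1)$, we obtain

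$$
e(w_{k+1})+e(w_{k+2})=1+o_P(1). \tag{19}
$$

For $j\in\{k,k+1\}$, (17) and $\rho=o(\epsilon)$ give

$$
\frac{\|w_j\|}{\epsilon}\langle v_1,w_{j+1}\rangle=y_j-\lambda_1^2\langle(I-\hat u_j\hat u_j^\top)v_1,\xi_j\rangle+o_P(1),
$$

where $y_j$ is determined by $w_j$. Moreover, $\|(I-\hat u_j\hat u_j^\top)v_1\|^2\ge\Delta(\hat u_j)/\lambda_1$. For fixed $\gamma,\gamma'>0$, (N3) and $\|w_j\|\le C$ therefore imply

$$
\mathbb P\bigl(\Delta(\hat u_j)\ge\gamma/2,\ |\langle v_1,w_{j+1}\rangle|\le\gamma'\epsilon\bigr)\le C_\gamma\gamma'+o(1).
$$

Exclude these two events and an event of probability $o(1)$. If $\Delta(\hat u_k)\ge\gamma$, then (19) forces $\Delta(\hat u_j)\Pi(w_j)\ge\gamma\gamma'\epsilon/6$ for $j=k+1$ or $j=k+2$. By (18), this has probability $o(1)$. Letting $\gamma'\to0$ shows that $\Delta(\hat u_k)\to0$ in probability. The same holds for the bounded variable $\Delta(u_k)$, which proves the claim. ∎

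### A.2 Proof of Theorem 1

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Let a Markov kernel $Q$ satisfy $QW\le\vartheta_0W+C_0$, with $W\ge1$ and $\vartheta_0<1$. Suppose that, for some $R>2C_0/(1-\vartheta_0)$, the measures $Q(z,\cdot)$ with $W(z)\le R$ dominate a common nonzero measure. Then $Q$ has a unique invariant law $\pi$, and

$$
\|Q^k\phi-\pi\phi\|_W\le C\vartheta^k\|\phi\|_W,\qquad\|\phi\|_W:=\sup|\phi|/W. \tag{20}
$$

The constants $C$ and $\vartheta<1$ depend only on $\vartheta_0$, $C_0$, $R$, and the mass of the common measure.

*Ergodicity.* Fix $\kappa$, and identify $\mathcal N_x$ with $\mathbb R^m$ through a smooth local orthonormal frame. Let $Q$ be the kernel of (4), and write its step as $z'=z-\kappa A(u)$. Then $A(u)=H^2u+O(\rho)$ in the $C^1$ norm on the sphere. Since $\langle z,u\rangle\ge\|z\|-2\|\xi\|$, for small $\rho_0$ we have

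$$
\mathbb E\|H^{-1}z'\|^2\le\|H^{-1}z\|^2-\kappa\|z\|+C.
$$

Thus $\|H^{-1}z\|$ has bounded increments, with mean at most $-c$ outside a ball. For small $a>0$, the function $W(z)=\exp(a\|H^{-1}z\|)$ satisfies the drift condition. The same $W$ works for all nearby $x$, and its mean under their invariant laws is bounded.

The density of $u$ given $z$ is bounded below for bounded $z$. Hence, from a bounded initial state, the law of any fixed number of successive directions dominates a multiple of the uniform law.

At $\rho=0$, the map $(u_1,\dots,u_4)\mapsto\sum_iA(u_i)$ vanishes at $(v_1,v_2,-v_1,-v_2)$ and has a surjective derivative there. By the inverse function theorem, its image of the uniform law dominates a multiple of Lebesgue measure on a ball about zero. This holds uniformly for $x\in K$ and $\rho\le\rho_0$, with $\rho_0$ independent of $\kappa$. Convolution powers cover arbitrarily large balls. Harris' theorem therefore applies to a power of $Q$. This gives uniqueness and (20) for $Q$, locally uniformly in $x$.

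*Lipschitz dependence.* Let $\phi(z)$ be a coordinate of $\mathbb E[\Lambda_\rho(x,u)\mid z]$. It is bounded and has a bounded gradient. Put $h_k=Q^k\phi-\pi\phi$. Differentiating the Gaussian density gives

$$
\nabla Qh=Q\nabla h+Bh,\qquad Bh(z):=\mathbb E[h(z')\Sigma^{-1}\xi],\qquad\|Bh\|_W\le C\|h\|_W .
$$

Therefore, $\nabla h_k=Q^k\nabla h_0+\sum_{j<k}Q^{k-1-j}Bh_j$. By (20), this is a constant vector plus $O((k+1)\vartheta^kW)$. Since $h_k=O(\vartheta^k)$ on the unit ball, integration along a unit segment shows that the constant vector is $O((k+1)\vartheta^k)$. Thus $h=\sum_kh_k$ satisfies

$$
h-Qh=\phi-\pi\phi,\qquad |h|+\|\nabla h\|\le CW .
$$

Let $\tilde Q,\tilde\pi,\tilde\phi$ correspond to a nearby point $\tilde x$. The step maps differ by $O(\|x-\tilde x\|)$, and so do the two noise laws in total variation. Hence $|\tilde\phi-\phi|+|(\tilde Q-Q)h|\le C\|x-\tilde x\|W$. The identity

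$$
\tilde\pi\tilde\phi-\pi\phi=\tilde\pi(\tilde\phi-\phi)+\tilde\pi(\tilde Q-Q)h
$$

shows that $V_{\rho,\kappa}$ is locally Lipschitz, and hence Lipschitz on $K$.

*The limits (5).* Let $\rho=0$. Stationarity of $\|H^{-1}z\|^2$ gives $2\mathbb E\langle z,u\rangle=\kappa\mathbb E\|Hu\|^2\le\kappa\lambda_1^2$. Moreover,

$$
\mathbb E[\langle z,u\rangle\mid z]\ge\varphi_x(z):=\mathbb E_\xi\|z+\xi\|-\mathbb E_\xi\|\xi\|. \tag{21}
$$

The function $\varphi_x$ is even, strictly convex, and zero at the origin. It is therefore bounded away from zero outside any ball about the origin, uniformly in $x\in K$. As $\kappa\to0$, we get $z\to0$ in probability, which proves the first limit.

As $\kappa\to\infty$, put $w=z/\kappa$ and $\epsilon=1/\kappa$. By (21), $\mathbb E\|w\|\le C$ in stationarity. Fix $R$, start from $\|w_0\|\le R$, and condition the next $\lceil\kappa^2\rceil$ noises to have norm at most $\sqrt\kappa$. This changes their joint law by $o(1)$. The process stays bounded because

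$$
\|H^{-1}w_{k+1}\|^2\le\|H^{-1}w_k\|^2-2\|w_k\|+C.
$$

Proposition A.2 applies with $\eta=\rho=0$. By stationarity, $\limsup\mathbb E\Delta(u)\le C/R$. Letting $R\to\infty$ completes the proof. ∎

## Appendix B. General convergence analysis of GSAM

We first show that the iterates stay near $\Gamma$ and that their projections move by $-\eta\rho^2\Lambda_\rho$, up to a negligible total error. It then remains to average over $u_t$. We use the chain (4) for Theorem 2, inequality (21) for Theorem 3(i), and Proposition A.2 for Theorem 3(ii).

### B.1 Propositions

Let $K$ contain the curve $X$ in its relative interior, and let $K'$ be a compact neighborhood of $K$ in $\Gamma$. Let $U\subset U'$ be the closed normal tubes of a small fixed radius over $K$ and $K'$. The nearest-point projection $p(\cdot)$ onto $\Gamma$ is smooth near $U'$. Put $p_t=p(x_t)$ and $\delta_t=\|x_t-p_t\|$.

Let $\nu_t$ be the $C^2$ norm of $f_{S_t}-f$ on a fixed ball containing the unit neighborhood of $U'$. Hoeffding's inequality for the $n$ sampling frequencies gives

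$$
\nu_t\le C,\qquad\mathbb P(\sqrt b\,\nu_t>r)\le Ce^{-cr^2}. \tag{22}
$$

**Proposition B.1 (One step).** *If $\eta$, $\rho_0$, and the tube radius are small enough, $\rho\le\rho_0$, and $x_t\in U'$, then*

$$
p_{t+1}=p_t-\eta\rho^2\Lambda_\rho(p_t,u_t)+O\bigl(\eta(\delta_t^2+\rho\delta_t+\nu_t^2+\rho\nu_t+\eta\rho^2)\bigr), \tag{23}
$$

$$
\delta_{t+1}^2\le\delta_t^2-c\eta(\delta_t^2+\rho\delta_t)+C\eta(\nu_t^2+\rho\nu_t+\eta\rho^2), \tag{24}
$$

$$
\delta_{t+1}^2\le\delta_t^2-2\eta\rho\langle\nabla f(x_t),u_t\rangle+C\eta\bigl((\rho+\eta)(\delta_t^2+\rho\delta_t)+\nu_t^2+\eta\rho^2\bigr). \tag{25}
$$

*Proof.* Drop $t$, and put $y=x-p$, $H=H(p)$, $P=P_p$, $\varsigma=\delta+\nu$, and $\mathbf d=g^+-\alpha g^\perp$. By (A3), every $\nabla f_i(p)$ is normal to $\Gamma$. Taylor's theorem gives

$$
\|g-Hy\|\le C(\nu+\delta^2),\qquad\|Pg\|\le C\delta\varsigma,\qquad g^+-g=\rho G_\rho(p,u)+O(\rho\varsigma). \tag{26}
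$$

Thus $\|\mathbf d\|\le C(\rho+\varsigma)$ and $Pg^+=\rho^2\Lambda_\rho(p,u)+O(\varsigma^2+\rho\varsigma)$.

We claim that $Pg^\perp=O(\varsigma^2+\rho\varsigma)$. If $\|Pg\|\ge\|g\|/2$, or if $\varsigma$ exceeds a small constant, then $\|g^\perp\|\le\|g\|\le C\varsigma^2$. Otherwise, $\langle u,Hu\rangle\ge c$, so $\langle g^+,u\rangle\ge\|g\|+c\rho$. In this case,

$$
g^\perp=g-\chi g^+,\qquad0\le\chi\le\min\{1,C\varsigma/\rho\}, \tag{27}
$$

and the claim follows from the bounds on $Pg$ and $Pg^+$. The derivative of $p(\cdot)$ at $x$ is $P+O(\delta)$, so expanding $p(x-\eta\mathbf d)$ proves (23).

For the distance, we use $\delta_{t+1}^2\le\|y-\eta\mathbf d\|^2$. First suppose that $\nu<c_0\delta$, with $c_0$ small. Then (27) holds, and (26) gives

$$
\langle y,g\rangle\ge c\delta^2,\qquad\langle Hy,u\rangle\ge\|Hy\|-2\|g-Hy\|\ge c\delta,\qquad\langle y,g^+-g\rangle\ge c\rho\delta .
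$$

Since $\mathbf d=(g^+-g)+(1-\alpha)g+\alpha\chi g^+$ and $\alpha\in[0,1]$, we get $\langle y,\mathbf d\rangle\ge\langle y,g^+-g\rangle\ge c\rho\delta$. Also, $\|g^\perp\|\le\|g-g^+\|\le C\rho$, so $\langle y,\mathbf d\rangle\ge c\delta^2-C\rho\delta$. A convex combination of these bounds gives $\langle y,\mathbf d\rangle\ge c(\delta^2+\rho\delta)$.

If instead $\nu\ge c_0\delta$, then both $|\langle y,\mathbf d\rangle|$ and $\delta^2+\rho\delta$ are $O(\nu^2+\rho\nu)$. The two cases prove (24).

In the second case, $\|\mathbf d-(g^+-g)\|\le2\|g\|\le C\nu$. Hence, in both cases,

$$
\langle y,\mathbf d\rangle\ge\langle y,g^+-g\rangle-C\nu^2\ge\rho\langle\nabla f(x),u\rangle-C\rho\delta(\rho+\varsigma)-C\nu^2,
$$

which gives (25). ∎

Put $\ell=\eta\rho+b^{-1/2}$. By (3), $\ell=o(\rho)$. Let $t_{\rm out}$ be the exit time from $U$, and put $T'=T\wedge t_{\rm out}$. For a large constant $R_0$, let $t_{\rm in}$ be the first time at which $\delta_t\le R_0\ell$ or $t=T'$. Define

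$$
\operatorname{Av}[Y_t]=\frac1T\,\mathbb E\sum_{t_{\rm in}\le t<T'}Y_t .
$$

**Proposition B.2 (Confinement).** *Under (3), with $\rho\le\rho_0$ and $x_0\to X(0)$, we have $\max_{t\le T'}\delta_t\to0$ in probability. The errors in (23), summed in norm over $t<T'$, have mean $o(1)$. Moreover,*

$$
\mathbb E\,t_{\rm in}=o(T),\qquad\operatorname{Av}[\delta_t^2+\rho\delta_t]\le C\rho\ell,\qquad\operatorname{Av}[\mathbf 1\{\delta_t>R\ell\}]\le C/R\quad(R>0). \tag{28}
$$

*Proof.* By (22) and (24), for $t<T'$,

$$
\mathbb E_t\delta_{t+1}^2\le\delta_t^2-c\eta(\delta_t^2+\rho\delta_t)+C\eta\rho\ell. \tag{29}
$$

Thus $\delta_{t\wedge T'}^2+C\eta\rho\ell(T-t)$ is a nonnegative supermartingale with initial value $O(\delta_0^2+\ell/\rho)=o(1)$. The maximal inequality proves the first claim. Summing (29) gives $\eta\,\mathbb E\sum_{t<T'}(\delta_t^2+\rho\delta_t)=o(1)$, which with (22) proves the second.

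For $t<t_{\rm in}$, (29) and Jensen's inequality give $\mathbb E_t\delta_{t+1}\le\delta_t-c\eta\rho$. Hence $\mathbb E\,t_{\rm in}\le C\delta_0/(\eta\rho)=o(T)$. Summing (29) from $t_{\rm in}$ and applying Markov's inequality proves the rest. ∎

It now suffices to prove that

$$
\max_{t\le T'}\|p_t-X(\eta\rho^2t)\|\to0\quad\text{in probability}. \tag{30}
$$

Indeed, $X$ stays in the relative interior of $K$, so (30) and Proposition B.2 imply $\mathbb P(t_{\rm out}\le T)\to0$.

### B.2 Proof of Theorem 2

Take $\rho_0$ strictly smaller than the constants in Theorem 1 and Proposition B.1. Write $V=V_{\rho_*,\kappa_*}$, $Y_t=\Lambda_\rho(p_t,u_t)$, and $z_t=\sqrt b\,\nabla f(x_t)$. Here $\ell$ has order $b^{-1/2}$. We claim that, for fixed $k$ and $R$,

$$
\limsup\ \sup_{x_t\in U,\ \delta_t\le R\ell}\|\mathbb E_tY_{t+k}-V(p_t)\|\le C_R\vartheta^k. \tag{31}
$$

Take any sequence of such states. Along a subsequence, $x_t\to x\in K$ and $z_t\to z\in\mathcal N_x$, with $\|z\|\le CR$. Each step has size $O(\eta)$, so $x_{t+j}\to x$ for $j\le k$. By (22) and the central limit theorem, the vectors $\sqrt b\,\nabla(f_{S_{t+j}}-f)(x_{t+j})$, $j\le k$, converge jointly to independent $N(0,\Sigma(x))$ vectors.

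Equations (24) and (26) give $\sqrt b\,\delta_{t+j}=O_P(1)$ and

$$
z_{t+j+1}=z_{t+j}-\kappa_*H(x)G_{\rho_*}(x,u_{t+j})+o_P(1).
$$

In the limit, the vector being normalized is almost surely nonzero. Induction and the continuous mapping theorem show that $u_{t+k}$ converges in law to the $k$-th direction of (4) started at $z$. Now (20) and the continuity of $V$ prove (31).

Replacing $Y_t$ by $Y_{t+k}$ changes any partial sum by $O(k)$. Grouped by $t$ modulo $k+1$, the terms $\mathbf 1\{t<T'\}(Y_{t+k}-\mathbb E_tY_{t+k})$ form $k+1$ sequences of bounded martingale differences. By Doob's inequality, their largest partial sum has mean $o(T)$. Together with (28) and (31), this gives

$$
\limsup\ \mathbb E\max_{t\le T'}\Bigl\|\frac1T\sum_{j<t}(Y_j-V(p_j))\Bigr\|\le C_R\vartheta^k+\frac CR .
$$

Let $k\to\infty$ and then $R\to\infty$. By (23) and Proposition B.2, uniformly in $t\le T'$,

$$
p_t=p_0-\eta\rho^2\sum_{j<t}V(p_j)+o_P(1).
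$$

Since $V$ is Lipschitz on $K$, Gronwall's inequality gives (30). ∎

### B.3 Proof of Theorem 3

*Part (i).* Here $\ell\sqrt b\to1$. Sum (25) over $t_{\rm in}\le t<T'$ and use (28). With $z_t=\sqrt b\,\nabla f(x_t)$, this gives

$$
\operatorname{Av}[\langle z_t,u_t\rangle]\le C\Bigl(\rho\ell+\rho+\eta+\frac1{\rho\sqrt b}+\kappa\Bigr)\to0 .
$$

We always have $\mathbb E_t\langle z_t,u_t\rangle\ge\|z_t\|-C$. For bounded $z_t$, we have $P_{p_t}z_t\to0$, and the central limit theorem and (21) give

$$
\mathbb E_t\langle z_t,u_t\rangle\ge\varphi_{p_t}((I-P_{p_t})z_t)-o(1)
$$

uniformly. It follows that $\operatorname{Av}[\mathbf 1\{\|z_t\|>\gamma\}]\to0$ for every $\gamma>0$.

A second use of the central limit theorem yields $\operatorname{Av}[\|\mathbb E_tY_t-V_{0,0}(p_t)\|]\to0$. The field $V_{0,0}$ is smooth, since $\Sigma$ is smooth and positive definite in a local normal frame. The last part of Appendix B.2, with $k=0$, now proves (30).

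*Part (ii): alignment.* Here $\ell/(\eta\rho)\to1$. Put $\epsilon=1/\kappa$, so that $\rho=o(\epsilon)$, and let $N$ be as in Proposition A.2. Then $N\le\kappa^2+1$ and $N\le2/\rho=o(T)$.

Fix $R$ and a state $x_t\in U$ with $\delta_t\le R\ell$. Condition each of the next $N$ batches on $\nu\le\sqrt{\kappa/b}=\eta\rho/\sqrt\kappa$. The batches remain independent, and by (22) their joint law changes by at most $CNe^{-c\kappa}=o(1)$.

By induction from (24) and (23), we have $\delta_{t+k}\le C\eta\rho$, and the projection moves by at most $C\eta\rho^2$ per step. Hence

$$
\|x_{t+k}-p_t\|\le C\eta\rho\qquad(k\le N). \tag{32}
$$

Freeze $H=H(p_t)$ and $P=P_{p_t}$, and set

$$
w_k=\frac{(I-P)\nabla f(x_{t+k})}{\eta\rho},\qquad
\xi_k=\sqrt b\,\bigl(\nabla f_{S_{t+k}}(x_{t+k})-(I-P)\nabla f(x_{t+k})\bigr).
$$

Then $w_k+\epsilon\xi_k$ is the mini-batch gradient divided by $\eta\rho$. Both this vector and $w_k$ are bounded. By (26) and (32),

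$$
g_{t+k}^+/\rho=Hu_{t+k}+\eta(w_k+\epsilon\xi_k)+O(\rho).
$$

Since $\nabla^2f=H+O(\eta\rho)$ along each step, (13) holds.

To check the noise conditions, note that (32) gives $\|P\nabla f(x_{t+k})\|\le C\eta\rho\,\delta_{t+k}\le C(\eta\rho)^2\|w_k\|$. The conditioning shifts the mean of $\xi_k$ by $O(e^{-c\kappa})$. These two facts prove (N2).

Also, $\xi_k=\sqrt b\,\nabla f_{S_{t+k}}(p_t)+O(\kappa\eta\rho)$, and the leading term is normal by (A3). This proves (N1). Before conditioning, the leading term is a normalized sum of bounded independent vectors with covariance $\Sigma(p_t)$. The Berry–Esseen theorem therefore gives (N3).

Put $\Delta_t=\lambda_1(p_t)-\langle u_t,H(p_t)u_t\rangle$ for $t<T'$, and $\Delta_t=0$ otherwise. Proposition A.2 and (32) show that $N^{-1}\sum_{k<N}\mathbb E_t\Delta_{t+k}\to0$, uniformly over the states considered. Average over $t$, use (28) and $N=o(T)$, and let $R\to\infty$. We obtain

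$$
\frac1T\,\mathbb E\sum_{t<T'}\Delta_t\to0. \tag{33}
$$

*Part (ii): the flow.* For $x,x'\in K'$, the component of $x'-x$ in $\mathcal N_x$ is $O(\|x'-x\|^2)$. Expanding $\langle u,H(x')u\rangle$ about $x$ gives, for every unit $u$,

$$
\lambda_1(x')\ge\langle u,H(x)u\rangle+2\langle\Lambda_0(x,u),x'-x\rangle-C\|x'-x\|^2. \tag{34}
$$

Apply (34) at $p_t$ with $u=u_t$, and at $x\in K'$ with top eigenvectors. Adding the results shows that, for every $\zeta\in\frac12\partial\lambda_1(x)$,

$$
\langle\Lambda_0(p_t,u_t)-\zeta,\ p_t-x\rangle\ge-\tfrac12\Delta_t-C\|p_t-x\|^2. \tag{35}
$$

The same argument with top eigenvectors at both points, followed by Gronwall's inequality, proves uniqueness for (1).

Since $\Lambda_\rho=\Lambda_0+O(\rho)$, Proposition B.2 gives $p_{t+1}=p_t-\eta\rho^2\Lambda_0(p_t,u_t)+r_t$, with $\mathbb E\sum_{t<T'}\|r_t\|\to0$. Let $\bar p$ interpolate $p_t$ linearly at the times $\eta\rho^2t$. On the $t$-th interval, (35) gives, almost everywhere,

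$$
\frac{d}{d\tau}\|\bar p-X\|^2\le C\|\bar p-X\|^2+\Delta_t+C\Bigl(\eta\rho^2+\frac{\|r_t\|}{\eta\rho^2}\Bigr).
$$

Gronwall's inequality and (33) prove (30). ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

### C.1 Proof of Theorem 4

Choose an integer $m\ge2(L+1)(L+3)$. For $x=(\theta,y)\in\mathbb R\times\mathbb R^m$, put

$$
q=\sin^2\theta,\qquad\mu_1=3+Lq,\qquad\mu_2=\dots=\mu_m=2-q .
$$

Use the $2m$ losses

$$
f_{i,\pm}(\theta,y)=\tfrac12\bigl(\sqrt{m\mu_i}\,y_i\mp\sigma\bigr)^2\qquad(i\in[m]), \tag{36}
$$

with $\sigma=1$ for now. Their mean is $f=\frac12\sum_i\mu_iy_i^2+\frac12\sigma^2$. Hence $\Gamma=\{y=0\}$, and on the normal space $H=\operatorname{diag}(\mu_i)$ and $\Sigma=\sigma^2H$. Assumption 2.1 holds, and $\lambda_1=3+Lq$ on $\Gamma$.

Let $u$ be a unit normal vector with first coordinate $u^{(1)}$. For every $\rho$, we have $HG_\rho=H^2u$, and the $\theta$-component of $\Lambda_\rho$ is $\frac12\sin(2\theta)\bigl((L+1)(u^{(1)})^2-1\bigr)$. Thus neither the chain nor the flow depends on $\rho$. Equation (6) becomes

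$$
\frac d{d\tau}\log\frac q{1-q}=2\Phi_\kappa(q),\qquad\Phi_\kappa(q):=1-(L+1)\,\mathbb E[(u^{(1)})^2]\in[-L,1]. \tag{37}
$$

In particular, $\theta$ stays between two consecutive multiples of $\pi/2$. By periodicity, one $\rho_0$ serves for all initial points and stages. Theorem 2 therefore gives the limits $X^{(M)}$.

Let $Z$ be standard Gaussian in $\mathbb R^m$. By (5), uniformly in $q\in[0,1]$,

$$
\lim_{\kappa\to0}\mathbb E[(u^{(1)})^2]=\mathbb E\frac{\mu_1Z_1^2}{\sum_i\mu_iZ_i^2}\le\frac{L+3}m\le\frac1{2(L+1)},\qquad
\lim_{\kappa\to\infty}\mathbb E[(u^{(1)})^2]=1 .
$$

The first bound uses $\mu_i\ge1$, and the second limit uses $\mu_1-\mu_2\ge1$. Hence there are $0<\kappa_-<\kappa_+$ such that, for all $q$,

$$
\Phi_\kappa(q)\ge\tfrac14\quad(\kappa\le\kappa_-),\qquad\Phi_\kappa(q)\le-\tfrac12\quad(\kappa\ge\kappa_+). \tag{38}
$$

In case (i), (7) gives $\kappa_j\ge\kappa_+$ for all but finitely many stages. By (37) and (38), $\log(q/(1-q))\to-\infty$, so $\lambda_1\to3$. In case (ii), $\kappa_j\le\kappa_-$ for all but finitely many stages. Then $q\to1$, so $\lambda_1\to L+3$. ∎

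### C.2 Proof of Corollary 5

For general $\sigma>0$ in (36), dividing (4) by $\sigma$ shows that (37) holds with $\Phi_{\kappa/\sigma}$ in place of $\Phi_\kappa$.

(i) Suppose that the two fields agree for every $\sigma$. Then $\Phi_{\kappa/\sigma}(1/2)=\Phi_{\kappa'/\sigma}(1/2)$ for every $\sigma$, so $r\mapsto\Phi_r(1/2)$ is periodic in $\log r$. This contradicts (38).

(ii) Sufficiency is Theorem 3(ii). If $\kappa_*<\infty$, choose $\sigma$ with $\kappa_*/\sigma\le\kappa_-$, and start at $q=1/2$. By Theorem 2, or by Theorem 3(i) when $\kappa_*=0$, GSAM tracks a curve on which $q$ strictly increases. The solution of (1) instead satisfies $\dot q=-2Lq(1-q)<0$. ∎

## Appendix D. Limitations

**Theoretical limitations.** The results are limit theorems for a fixed problem, started near $\Gamma$, and they give no rates. Sampling is with replacement, so $b$ may exceed $n$, as happens when label noise is drawn afresh. A schedule that reaches the full data set by sampling without replacement is not covered. Condition (A3) excludes interpolation. We also do not treat $b=O(\rho^{-2})$, momentum, or learning rates that stay bounded away from zero. The extreme values of $\kappa_*$ are treated only for a vanishing radius, and $\kappa_*=\infty$ only for $b=o(T^2)$.

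**Empirical limitations.** We report no experiments. Theorem 4 orders the two schedules in the same way as the measurements of Harada and Iiduka (2024). However, their runs use small batches and show a similar gap for SGD, so other mechanisms contribute there. Our results concern sharpness and make no claim about test error.
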